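# The Cucker–Smale Bias–Variance Bound from Hoeffding's Inequality

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $\mathbf z=(x_i,y_i)_{i=1}^m$ be independent examples from a probability measure $\rho$. Regularized least squares estimates the regression function $f_\rho$ by the function $f_{\gamma,\mathbf z}$ that minimizes
$$\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\gamma\|f\|_K^2$$
in the Hilbert space of a kernel $K$. Cucker and Smale [3] bounded the error of this estimate by an explicit function of $\gamma$ and showed that the bound has exactly one minimizer. Their proof uses covering numbers. Later proofs use concentration inequalities for stable algorithms or for random vectors in Hilbert space [2], [4], [14]. *Is Hoeffding's inequality for real random variables enough?*

We show that it is. Suppose that $|y|\le M$ and $|K|\le C$, and that $\|L_K^{-\theta/2}f_\rho\|^2\le A$ for some $A>0$ and $0<\theta\le1$. The notation is explained in Section 2.

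**Main Result.** *Let $m\ge1$, $0<\delta\le1$ and $b\ge 8M^2\sqrt{\ln(4m/\delta)/m}$, and put*
$$E(\gamma)=A\gamma^\theta+b\left(1+\frac C\gamma\right)^2 .$$
*For every $\gamma>0$, with probability at least $1-\delta$,*
$$\int_X(f_{\gamma,\mathbf z}-f_\rho)^2\,d\rho_X\le E(\gamma).$$
*The function $E$ has exactly one minimizer $\gamma^*>0$, which can be computed by bisection.*

The function in [3] is the case $A=\|L_K^{-\theta/2}f_\rho\|^2$ and $b=32M^2v^*$. Here $v^*$ is the positive root of
$$\frac m4v^2=\ln(4m/\delta)+(C_t/v)^t,$$
where $t,C_t>0$ come from a covering estimate. Since $32v^*\ge64\sqrt{\ln(4m/\delta)/m}$, the statement above contains the Main Result of [3] with its constants. The assumption made there that $K$ is $\mathcal C^\infty$ is not needed.

The proof rests on one observation. Although $f_{\gamma,\mathbf z}$ depends on the whole sample, it is a combination of functions that depend on one example each, and the absolute values of its coefficients sum to at most $M/\gamma$. Its squared loss therefore expands into terms that depend on two examples each. Once those two are fixed, Hoeffding's inequality applies to the rest.

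## 2. Kernels and the Regularized Solution

Let $X$ be a compact subset of Euclidean space. Let $\rho$ be a Borel probability measure on $Z=X\times[-M,M]$, with marginal $\rho_X$, and let $f_\rho(x)$ be the conditional mean of $y$ given $x$. The examples $z_i=(x_i,y_i)$ are independent with law $\rho$. Norms and inner products without a subscript are those of $L^2(\rho_X)$. Put
$$\mathcal E(f)=\int_Z(f(x)-y)^2\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .$$
Because $y-f_\rho(x)$ has conditional mean zero,
$$\mathcal E(f)=\|f-f_\rho\|^2+\mathcal E(f_\rho).\tag{1}$$

Let $K:X\times X\to[-C,C]$ be continuous, symmetric and positive semidefinite. Any positive bounds $M$ and $C$ will do, including the constants $M$ and $\mathbf C_K$ of [3]. The reproducing kernel Hilbert space $\mathcal H_K$ consists of continuous functions, contains each $K_x=K(x,\cdot)$, and satisfies $\langle h,K_x\rangle_K=h(x)$. In particular $\|h\|_\infty\le\sqrt C\,\|h\|_K$.

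The operator $(L_Kg)(x)=\langle g,K_x\rangle$ is compact and self-adjoint on $L^2(\rho_X)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues, with continuous orthonormal eigenfunctions $\varphi_i=L_K\varphi_i/\lambda_i$. The hypothesis on $f_\rho$ means that
$$f_\rho=\sum_ic_i\varphi_i\quad\text{with}\quad\|L_K^{-\theta/2}f_\rho\|^2=\sum_i\lambda_i^{-\theta}c_i^2\le A .$$

**Theorem 1.** *The unique minimizer of $\mathcal E_{\mathbf z}(f)+\gamma\|f\|_K^2$ in $\mathcal H_K$ has the form*
$$f_{\gamma,\mathbf z}=\sum_{i=1}^ma_iK_{x_i}\quad\text{with}\quad\sum_{i=1}^m|a_i|\le\frac M\gamma .$$

*Proof.* The matrix $\gamma m\,\mathrm{Id}+(K(x_i,x_j))$ is positive definite, so there is an $f=\sum a_iK_{x_i}$ with $y_i-f(x_i)=\gamma ma_i$ for all $i$. When the objective is expanded at $f+h$, the linear terms $-2\gamma\sum a_ih(x_i)$ and $2\gamma\langle f,h\rangle_K$ cancel. The quadratic term is positive for $h\neq0$, so $f$ is the unique minimizer. Comparison with the zero function gives $\mathcal E_{\mathbf z}(f)\le M^2$. By Cauchy–Schwarz,
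$$\gamma\sum_i|a_i|=\frac1m\sum_i|y_i-f(x_i)|\le\mathcal E_{\mathbf z}(f)^{1/2}\le M.\qquad\square$$

## 3. Bounding the Sample Error

For a bounded measurable function $w$ on $Z$, let
$$\Delta(w)=\int_Zw\,d\rho-\frac1m\sum_{k=1}^mw(z_k).$$
We also write
$$\ell=\ln(4m/\delta),\qquad\varepsilon=4\sqrt{\ell/m},\qquad B=M(1+C/\gamma).$$

**Theorem 2.** *Fix $\gamma>0$ and $f\in\mathcal H_K$ with $\|f\|_\infty\le CM/\gamma$. With probability at least $1-\delta$,*
$$\|f_{\gamma,\mathbf z}-f_\rho\|^2\le\|f-f_\rho\|^2+\gamma\|f\|_K^2+2B^2\varepsilon .$$

We use Hoeffding's inequality [8] in the following form. If $S$ is a sum of at most $m$ independent random variables with values in $[-1,1]$, then for $s>0$,
$$\operatorname{Prob}\{|S-\mathbb ES|>s\}\le2e^{-s^2/(2m)}.$$

**Lemma 1.** *Consider at most $3m$ measurable functions $u_i:Z\to[-1,1]$. Suppose each is either nonrandom or depends, jointly measurably, on one example whose index is fixed in advance. With probability at least $1-\delta$,*
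$$|\Delta(u_iu_j)|\le\varepsilon\quad\text{for all }i,j.$$

*Proof.* If $m=1$, then $|\Delta(u_iu_j)|\le2<\varepsilon$. So let $m\ge2$, which gives $m\ell\ge2\ln8>4$.

Fix $i\le j$ and condition on the at most two examples that determine $w=u_iu_j$. In the sum
$$m\Delta(w)=\sum_{k=1}^m\left(\int_Z w\,d\rho-w(z_k)\right),$$
these examples contribute at most $4\le2\sqrt{m\ell}$ in absolute value. The other examples are still independent with law $\rho$, and $w$ is now fixed. By Hoeffding's inequality, their contribution exceeds $2\sqrt{m\ell}$ in absolute value with probability at most $2e^{-2\ell}=\delta^2/(8m^2)$. Hence
$$\operatorname{Prob}\{|\Delta(w)|>\varepsilon\}\le\delta^2/(8m^2).$$
Now sum over the pairs $i\le j$, of which there are at most $6m^2$. $\square$

*Proof of Theorem 2.* Apply Lemma 1 to the following $m+2$ functions of $(x,y)$:
$$u_0=\frac yM,\qquad u_i=\frac{K(x_i,x)}C\quad(1\le i\le m),\qquad u_{m+1}=\frac{f(x)-y}B .$$
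By Theorem 1, $f_{\gamma,\mathbf z}(x)-y=\sum_{i=0}^m\beta_iu_i$, where $\beta_0=-M$, $\beta_i=Ca_i$ for $i\ge1$, and $\sum|\beta_i|\le B$. For each sample the map $\Delta$ is linear, so it does not matter how the $\beta_i$ depend on the sample. On the event of the lemma,
$$\mathcal E(f_{\gamma,\mathbf z})-\mathcal E_{\mathbf z}(f_{\gamma,\mathbf z})=\sum_{i,j=0}^m\beta_i\beta_j\,\Delta(u_iu_j)\le B^2\varepsilon.\tag{2}$$
On the same event, the minimizing property of $f_{\gamma,\mathbf z}$ and the bound on $\Delta(u_{m+1}^2)$ give
$$\mathcal E_{\mathbf z}(f_{\gamma,\mathbf z})\le\mathcal E_{\mathbf z}(f)+\gamma\|f\|_K^2\le\mathcal E(f)+\gamma\|f\|_K^2+B^2\varepsilon.\tag{3}$$
Add (2) and (3), and use (1). $\square$

## 4. Approximation and the Choice of $\gamma$

For the function $f$ in Theorem 2 we take the finite sum $p_\gamma=\sum_{\lambda_i>\gamma}c_i\varphi_i$.

**Lemma 2.** *For every $\gamma>0$, the function $p_\gamma$ belongs to $\mathcal H_K$ and satisfies*
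$$\|p_\gamma\|_\infty\le CM/\gamma,\qquad\|p_\gamma-f_\rho\|^2+\gamma\|p_\gamma\|_K^2\le A\gamma^\theta .$$

*Proof.* Write $p_\gamma=L_Kg$ with $g=\sum_{\lambda_i>\gamma}(c_i/\lambda_i)\varphi_i$. Then
$$\|p_\gamma\|_\infty\le C\|g\|\le C\|f_\rho\|/\gamma\le CM/\gamma.$$
The functional $h\mapsto\langle g,h\rangle$ is bounded on $\mathcal H_K$. Taking $h=K_x$ shows that the element of $\mathcal H_K$ representing it is $p_\gamma$. Thus $\|p_\gamma\|_K^2=\langle g,p_\gamma\rangle=\sum_{\lambda_i>\gamma}c_i^2/\lambda_i$, and
$$\|p_\gamma-f_\rho\|^2+\gamma\|p_\gamma\|_K^2=\sum_i\min\{1,\gamma/\lambda_i\}\,c_i^2\le\sum_i(\gamma/\lambda_i)^\theta c_i^2\le A\gamma^\theta.\qquad\square$$

*Proof of the Main Result.* We have $2B^2\varepsilon\le b(1+C/\gamma)^2$, so Theorem 2 and Lemma 2 give the error bound. Next,
$$\gamma E'(\gamma)=\theta A\gamma^\theta-\frac{2bC}\gamma-\frac{2bC^2}{\gamma^2}$$
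increases strictly from $-\infty$ to $+\infty$ on $(0,\infty)$. Its only zero $\gamma^*$ is therefore the only minimizer of $E$. To compute it, double or halve $\gamma$ until the sign changes, and then bisect. $\square$

**Corollary 1.** *For fixed $\delta$ and $b=8M^2\sqrt{\ell/m}$, we have $E(\gamma^*)\to0$ as $m\to\infty$.*

*Proof.* $E(\gamma^*)\le E(m^{-1/8})=O\big(m^{-\theta/8}+m^{-1/4}\sqrt{\ln m}\big)$. $\square$

## 5. Concluding Remarks

(1) As in [3], the parameter $\gamma$ was fixed before the sample was drawn. In fact one event of probability at least $1-\delta$ serves for all $\gamma$, with the same $E$.

To see this, apply Lemma 1 to $u_0,\dots,u_m$ and to the functions $\sum_{i\le n}c_i\varphi_i(x)-y$ for $1\le n\le m$, each divided by its supremum norm on $Z$. These $2m+1$ functions do not involve $\gamma$, and on the resulting event (2) holds for every $\gamma$. Let $n$ be the number of eigenvalues above $\gamma$.

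If $n\le m$, then $p_\gamma(x)-y$ is one of the listed functions ($u_0$ when $n=0$) times a factor of modulus at most $B$. So (3) holds with $f=p_\gamma$, and we conclude as before.

If $n>m$, integrate Bessel's inequality $\sum\lambda_i^2\varphi_i(x)^2\le\|K_x\|^2\le C^2$ to obtain $m\gamma^2\le C^2$. Then $\mathcal E_{\mathbf z}(f_{\gamma,\mathbf z})\le M^2\le B^2/m\le B^2\varepsilon$. Now (1) and (2) give $\|f_{\gamma,\mathbf z}-f_\rho\|^2\le2B^2\varepsilon\le E(\gamma)$.

(2) The opening statement of [3] allows $\delta=0$ and does not mention the finiteness of $\|L_K^{-\theta/2}f_\rho\|$. The function constructed there is finite only when $\delta>0$ and this norm is finite. In the remaining cases one can take $E(\gamma)=\gamma^\theta+B^2$, since Theorem 1 gives $\|f_{\gamma,\mathbf z}-f_\rho\|\le B$ for every sample. This function has a unique minimizer by the same derivative computation. Also, the change of variables in [3, Section 4] would permit $8m$ in place of $m/4$ in the equation for $v^*$. That sharper version is covered too, because it still gives $32v^*\ge8\sqrt{2\ell/m}$.

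(3) The argument in [3] combines uniform convergence on balls of $\mathcal H_K$, an entropy estimate for smooth kernels, and a comparison of $f_{\gamma,\mathbf z}$ with the minimizer $f_\gamma$ of $\mathcal E(f)+\gamma\|f\|_K^2$. Covering numbers are avoided by the stability method of Bousquet and Elisseeff [2], and by De Vito, Caponnetto and Rosasco [4] in their study of the choice of $\gamma$. That route needs a perturbation estimate for the minimizer, a bound on an expectation, and McDiarmid's inequality.

The shortest earlier proof we know is that of Smale and Zhou [14]. It expresses $f_{\gamma,\mathbf z}-f_\gamma$ through the resolvent of an empirical operator, bounds the size and variance of an $\mathcal H_K$-valued random variable, and applies a Bennett inequality in Hilbert space, which comes from the martingale estimates of Pinelis [13]. The elementary arguments of Zhang [17] and of Mourtada and Rosasco [12] bound the expected error. With Markov's inequality they give a factor $1/\delta$, so they do not recover the dependence on $\delta$ in [3].

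The present proof never estimates the distance between two minimizers, and it uses no random vectors in Hilbert space, martingales or symmetrization. All of its probability is in Lemma 1. The gain is in simplicity: the methods of [12] and [14] give faster rates in $m$ than the bound considered here.

(4) The individual devices are known. Theorem 1 is the representer theorem [10] together with the usual expression of the coefficients as residuals (see [15, Chapter 5]). Bounding a quadratic risk by the squared $\ell^1$ norm of the coefficients times the largest entrywise deviation, as in (2), is familiar for fixed families of predictors; see Juditsky and Nemirovski [9] and Greenshtein and Ritov [7]. Conditioning on the few examples that define a function is the sample compression idea of Littlestone and Warmuth [11]. Alquier [1, Section 2.6], who credits Seeger, uses it for the functions $K_{x_i}$ in regression. Closest in method are Germain et al. [5], [6], who use such functions and their pairwise products in PAC-Bayesian bounds for majority votes. The comparison (3) is the standard error decomposition (see, e.g., [16]), and the spectral cutoff in Lemma 2 is classical.

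The contribution here is the observation that the coefficient bound in Theorem 1 lets these devices prove the whole estimate of [3]. We have not found this derivation in the literature.

## References

[1] P. Alquier, Iterative feature selection in least square regression estimation, *Ann. Inst. H. Poincaré Probab. Statist.* **44** (2008), 47–88.

[2] O. Bousquet and A. Elisseeff, Stability and generalization, *J. Mach. Learn. Res.* **2** (2002), 499–526.

[3] F. Cucker and S. Smale, Best choices for regularization parameters in learning theory: On the bias–variance problem, *Found. Comput. Math.* **2** (2002), 413–428.

[4] E. De Vito, A. Caponnetto, and L. Rosasco, Model selection for regularized least-squares algorithm in learning theory, *Found. Comput. Math.* **5** (2005), 59–85.

[5] P. Germain, A. Lacasse, F. Laviolette, M. Marchand, and J.-F. Roy, Risk bounds for the majority vote: From a PAC-Bayesian analysis to a learning algorithm, *J. Mach. Learn. Res.* **16** (2015), 787–860.

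[6] P. Germain, A. Lacoste, F. Laviolette, M. Marchand, and S. Shanian, A PAC-Bayes sample-compression approach to kernel methods, in *Proc. 28th International Conference on Machine Learning*, 2011, pp. 297–304.

[7] E. Greenshtein and Y. Ritov, Persistence in high-dimensional linear predictor selection and the virtue of overparametrization, *Bernoulli* **10** (2004), 971–988.

[8] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58** (1963), 13–30.

[9] A. Juditsky and A. Nemirovski, Functional aggregation for nonparametric regression, *Ann. Statist.* **28** (2000), 681–712.

[10] G. Kimeldorf and G. Wahba, Some results on Tchebycheffian spline functions, *J. Math. Anal. Appl.* **33** (1971), 82–95.

[11] N. Littlestone and M. Warmuth, *Relating Data Compression and Learnability*, technical report, University of California, Santa Cruz, 1986.

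[12] J. Mourtada and L. Rosasco, An elementary analysis of ridge regression with random design, arXiv:2203.08564, 2022.

[13] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, *Ann. Probab.* **22** (1994), 1679–1706.

[14] S. Smale and D.-X. Zhou, Learning theory estimates via integral operators and their approximations, *Constr. Approx.* **26** (2007), 153–172.

[15] I. Steinwart and A. Christmann, *Support Vector Machines*, Springer, New York, 2008.

[16] Q. Wu, Y. Ying, and D.-X. Zhou, Learning rates of least-square regularized regression, *Found. Comput. Math.* **6** (2006), 171–192.

[17] T. Zhang, Leave-one-out bounds for kernel methods, *Neural Comput.* **15** (2003), 1397–1437.
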